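# The ODE of the Fast Gradient schemes for functions with a convex power: decay exponent in fixed dimension under a growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the ODE $\ddot x+\frac bt\dot x+\nabla F(x)=0$ in $\mathbb R^d$, $d\geqslant2$, when $(F-F^*)^\beta$ is convex and $\beta$ is large. The known decay exponent of $F(x(t))-F^*$ is of order $b/\beta$. We assume that $F$ is $C^1$ and that $F-F^*$ is comparable to the squared distance to the minimizer. For a fixed dimension and a fixed, large enough comparability ratio, we prove that the worst-case exponent is $b\,\beta^{-d/(d+2)}$, up to powers of $\log\beta$. On this class, the friction needed for the rate $O(1/t^2)$ is therefore $\beta^{d/(d+2)+o(1)}$ instead of $2\beta+1$. The decay estimate extends to other growth exponents, and the slow examples have a Lipschitz gradient.

**Keywords** rate of convergence, ODE, non convex functions, convex bodies

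## 1 Introduction

This article deals with the equation

$$\ddot x(t)+\frac bt\dot x(t)+\nabla F(x(t))=0, \tag{1}$$

where $b>0$ and $F:\mathbb R^d\to\mathbb R$ is a $C^1$ function with a minimizer $x^*$. Solutions are defined on an interval $[t_0,+\infty)$ with $t_0>0$. We write $F^*=F(x^*)$ and $W(t)=F(x(t))-F^*$.

Su, Boyd and Candès [14] derived (1) as the continuous limit of Nesterov's method [12], on which FISTA [7] is based. For convex $F$, one has $W(t)=O(t^{-2})$ if $b\geqslant3$ [14, 2] and $W(t)=O(t^{-2b/3})$ if $b<3$ [3, 4]. Aujol and Dossal [4] showed that convexity can be replaced by the hypothesis

$$(F-F^*)^\beta\ \text{ is convex}, \tag{H}$$

under which

$$W(t)=O\left(t^{-\min\left(2,\frac{2b}{2\beta+1}\right)}\right). \tag{2}$$

When $\beta>1$, the function $F$ need not be convex. According to (2), a friction growing linearly with $\beta$ compensates for this.

Is so much friction necessary? The optimality of (2) is proved in [4, Proposition 6] for $\beta<1$, with $F(x)=|x|^{1/\beta}$. The case $\beta=1$ is treated in [1] through a differential inclusion. For $\beta>1$ this function has a cusp, so it says nothing about differentiable non convex functions. Growth conditions are combined with (H) in [5], for convex functions. For the larger class of quasar-convex functions, Hinder, Sidford and Sohoni [10] show that the oracle complexity is essentially linear in $\beta$, with examples whose dimension grows with $\beta$. The Lyapunov functions used for (2) do not depend on the dimension.

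Our main contribution is to determine the dependence on $\beta$ in each dimension $d\geqslant2$, up to logarithms, under a two-sided quadratic growth condition. The factor $2\beta+1$ must be replaced by $\beta^{d/(d+2)}$. In the plane, a friction slightly larger than $\sqrt\beta$ gives the rate $O(t^{-2})$, and a friction slightly smaller does not.

The decay estimate comes from a volume argument: a trajectory that loses energy slowly forces the sublevel sets of $F$ to shrink. Several classical ideas enter the proofs. We use the virial identity and a multiplier of Morawetz type [11]. We count caps on a parallel body, as Dudley [9] and Bronshtein and Ivanov [8] did for the approximation of convex sets. For optimality, we prescribe a trajectory and recover $F$ by convex interpolation [15], adapting the convex envelope formula of [6]. Planar spirals also serve as worst cases in [13], for Nesterov's method on strongly convex functions.

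The paper is organized as follows. Section 2 contains the two theorems and some comments. The decay estimate is proved in Section 3 and its optimality in Section 4. Technical lemmas are proved in the appendix.

## 2 Decay of $F-F^*$ in dimension $d$

Our growth condition is that, for some $\mu>0$, $\gamma>1$ and $\kappa\geqslant1$,

$$\mu\|y-x^*\|^\gamma\leqslant F(y)-F^*\leqslant\mu\left(\kappa\|y-x^*\|\right)^\gamma\quad\text{for all }y\in\mathbb R^d. \tag{G}$$

We set

$$E(t)=W(t)+\frac12\|\dot x(t)\|^2,\qquad B_d(\beta)=\beta^{\frac d{d+2}}(\log\beta)^{\frac2{d+2}}.$$

**Theorem 1.** *Let $d\geqslant2$ and $\kappa\geqslant1$. There is $c>0$, depending only on $d$ and $\kappa$, with the following property. Let $F$ be a $C^1$ function on $\mathbb R^d$ satisfying* (G) *and* (H) *with $\beta\geqslant4$. Let $b>0$, let $r=cb/B_d(\beta)$, and let $x$ be any solution of* (1).

1. *If $\gamma\leqslant2$, then $W(t)=O(t^{-r})$.*
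2. *If $\gamma=2$, then more precisely*
$$W(t)\leqslant2E(s)\left(\frac st\right)^r\quad\text{for }t\geqslant s\geqslant\max\left(t_0,\frac{3b(b+3)\beta}{\sqrt\mu}\right).$$
3. *If $\gamma>2$, then $W(t)=O\left(t^{-\min\left(r,\frac{2\gamma}{\gamma-2}\right)}\right)$.*

**Theorem 2.** *There are absolute constants $\kappa_0$ and $\beta_0$ with the following property. For all $d\geqslant2$, $\beta\geqslant\beta_0$ and $b>0$, there is a function $F$ on $\mathbb R^d$ with Lipschitz gradient which satisfies* (H)*, and* (G) *with $\gamma=2$ and $\kappa=\kappa_0$. For this function, there are a solution of* (1) *and a constant $c_*>0$ such that*

$$W(t)\geqslant c_*\,t^{-r'}\quad\text{for all }t\geqslant t_0,\qquad r'=\frac{2b\,(2\log\beta)^{14}}{\beta^{d/(d+2)}}.$$

Let us comment on these results.

- For fixed $d$ and $\kappa$ and large $\beta$, Theorem 1 multiplies the exponent $\frac{2b}{2\beta+1}$ by a factor of order $(\beta/\log\beta)^{2/(d+2)}$. For moderate $\beta$, the bound (2) may be better.
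- Theorem 2 is uniform in $d$. If $d\geqslant\log\beta$, then $\beta^{-d/(d+2)}\leqslant e^2/\beta$. Thus $\frac{2b}{2\beta+1}$ is the right dimension-free exponent for large $\beta$, up to a power of $\log\beta$.
- For each $b$, the exponent $r'$ tends to $0$ as $\beta\to\infty$. Hence no friction guarantees a common polynomial rate for all functions on the plane with Lipschitz gradient, convex sublevel sets and quadratic growth.
- The Lipschitz constant in Theorem 2 may depend on $\beta$, $b$ and $d$.
- We do not know whether (G) can be removed from Theorem 1, nor which power of the logarithm is correct. We make no claim about discrete schemes.

The consequence for the rate $1/t^2$ is immediate.

**Corollary 1.** *Let $d\geqslant2$, $\kappa\geqslant\kappa_0$ and $\beta\geqslant\max(4,\beta_0)$. Consider the $C^1$ functions on $\mathbb R^d$ satisfying* (H) *and* (G).

1. *If $b\geqslant2B_d(\beta)/c$, then $W(t)=O(t^{-2})$ for every such function and every solution.*
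2. *If $b<\beta^{d/(d+2)}(2\log\beta)^{-14}$, then $t^2W(t)\to+\infty$ for some such function and some solution.*

## 3 Proof of Theorem 1

We take $x^*=0$ and $F^*=0$. In this section, $c$ and $C$ denote positive constants depending only on $d$ and $\kappa$.

### 3.1 Preliminary material

**Lemma 1.** *For $y\neq0$ and $z\in\mathbb R^d$,*

$$F(z)^\beta\geqslant F(y)^\beta\left(1+\frac{\beta\langle\nabla F(y),z-y\rangle}{F(y)}\right). \tag{3}$$

*Moreover,*

$$F(y)\leqslant\beta\langle\nabla F(y),y\rangle,\qquad\|\nabla F(y)\|\,\|y\|\leqslant\kappa\langle\nabla F(y),y\rangle. \tag{4}$$

*Proof.* Inequality (3) expresses the convexity of $F^\beta$. The choice $z=0$ gives the first part of (4), as in [4]. If $\|z\|\leqslant\|y\|/\kappa$, then $F(z)\leqslant F(y)$ by (G), so $\langle\nabla F(y),z-y\rangle\leqslant0$ by (3). Maximizing over $z$ gives the second part. □

**Notations** Let $\nu$ be the measure $\frac bt\,dt$, and let $P(t)=\langle\nabla F(x(t)),x(t)\rangle\geqslant0$. Since $\dot E=-\frac bt\|\dot x\|^2$, the energy lost on an interval $J$ is

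$$D(J)=\int_J\|\dot x\|^2\,d\nu.$$

Until Section 3.3 we work on an interval $I=[t_1,t_2]$ and assume

$$\mu=1,\qquad\frac12\leqslant E\leqslant1\ \text{ on }I,\qquad t_1\geqslant T:=3b(b+3)\beta. \tag{5}$$

In particular, $\|x\|\leqslant1$ and $\|\dot x\|\leqslant\sqrt2$ on $I$.

The second part of the next lemma says that the dissipation cannot concentrate in a small ball away from the minimizer.

**Lemma 2.** *Let $J\subset I$ be an interval. Then*

$$\int_JP\,d\nu\leqslant D(J)+\frac1\beta. \tag{6}$$

*If $\|\bar y\|\geqslant\frac1{8\kappa}$ and $s>0$, then*

$$\int_{J\cap\{\|x-\bar y\|\leqslant s\}}\|\dot x\|^2\,d\nu\leqslant Cs\left(D(J)+\frac1\beta\right). \tag{7}$$

*Proof.* Let $X$ be a $C^1$ vector field with $\|X\|\leqslant2$ on the unit ball, and put $q=\langle\dot x,X(x)\rangle$. Then $|q|\leqslant3$, and (1) gives

$$\dot q+\frac btq=\langle\dot x,DX(x)\dot x\rangle-\langle\nabla F(x),X(x)\rangle.$$

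The integral of the left side against $\nu$ over $J$ equals $[bq/t]_{\partial J}+\int_J(b+b^2)q\,t^{-2}dt$. Hence

$$\left|\int_J\Big(\langle\dot x,DX(x)\dot x\rangle-\langle\nabla F(x),X(x)\rangle\Big)d\nu\right|\leqslant\frac{3b(b+3)}{t_1}\leqslant\frac1\beta. \tag{8}$$

The choice $X(y)=y$ proves (6).

Now take $X=Y-Y(0)$, where

$$Y(y)=\frac{y-\bar y}{\sqrt{s^2+\|y-\bar y\|^2}}.$$

The matrix $DY(y)$ is symmetric and positive, with norm at most $1/\|y-\bar y\|$. Its eigenvalues are at least $\frac1{3s}$ when $\|y-\bar y\|\leqslant s$.

We have $\|X(y)\|\leqslant4\|y\|/\|\bar y\|$. This follows from the bound on $DY$ if $\|y\|\leqslant\|\bar y\|/2$, and from $\|X\|\leqslant2$ otherwise. By (4), $\langle\nabla F(x),X(x)\rangle\leqslant32\kappa^2P$. Then (7) follows from (8) and (6). □

For $z\in\mathbb R^d$, define

$$\Phi(z)=\min_{\|y-z\|\leqslant1}F(y),$$

and fix a point $\bar y(z)$ where the minimum is attained. For $y\neq0$, let $u=\nabla F(y)/\|\nabla F(y)\|$ and define the cap

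$$\mathcal C(y,\delta)=\{z:\ \|z-y\|\leqslant1,\ \langle u,z-y\rangle\geqslant1-\delta\}.$$

**Lemma 3.** *Assume that $\frac14\leqslant F(y)\leqslant1$ and*

$$0<\delta\leqslant\frac1{32\kappa^2\beta\langle\nabla F(y),y\rangle}.$$

*Then $\mathcal C(y,\delta)$ lies in the ball $B(0,2)$ and has volume at least $c\,\delta^{(d+1)/2}$. Each $z\in\mathcal C(y,\delta)$ satisfies*

$$F(y)-\frac1\beta\leqslant\Phi(z)\leqslant F(y),\qquad\|\bar y(z)\|\geqslant\frac1{8\kappa},\qquad\|y-\bar y(z)\|\leqslant3\sqrt\delta. \tag{9}$$

*Proof.* By (G), $\frac1{4\kappa}\leqslant\|y\|\leqslant1$. By (4), $\delta\leqslant\frac18$. The cap contains a cone of height $\delta$ whose base has radius $\sqrt\delta$. This proves the first sentence.

By (4) again, $\beta\delta\|\nabla F(y)\|/F(y)\leqslant\frac12$. Let $\bar y=\bar y(z)$. Since $\langle u,\bar y-y\rangle\geqslant-\delta$, inequality (3) gives

$$\Phi(z)=F(\bar y)\geqslant2^{-1/\beta}F(y)\geqslant\max\left(F(y)-\frac1\beta,\frac18\right).$$

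Together with (G), this yields the lower bound on $\|\bar y\|$. Also $\Phi(z)\leqslant F(y)$, because $\|z-y\|\leqslant1$.

It follows from $F(\bar y)\leqslant F(y)$ that $\langle u,\bar y-y\rangle\leqslant0$. Thus $z-y$ and $z-\bar y$ both have norm at most $1$ and scalar product at least $1-\delta$ with $u$. Each of them is within $\sqrt{2\delta}$ of $u$, which gives the last inequality. □

### 3.2 Time needed to halve the energy

**Proposition 1.** *Under* (5)*, we have $\nu(I)\leqslant C_0B_d(\beta)$, where $C_0$ depends only on $d$ and $\kappa$.*

*Proof.* Let $\Theta=\nu(I)>0$ and define

$$S_0=\left\{t\in I:\|\dot x\|^2\leqslant\frac2\beta\right\},\qquad S_1=\left\{t\in I:\frac2\beta<\|\dot x\|^2\leqslant\frac12,\ \ P\leqslant\frac4\Theta\right\}.$$

On both sets, $F(x)\geqslant\frac14$. Since $D(I)\leqslant\frac12$, Markov's inequality and (6) give

$$\Theta\leqslant\nu(S_0)+\nu(S_1)+1+\frac\Theta4. \tag{10}$$

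*The set $S_0$.* Let $I_j=\{t\in I: j\leqslant\beta E(t)<j+1\}$ for $j\in\mathbb N$. At most $\beta$ of these intervals are nonempty. Put $a_j=\nu(S_0\cap I_j)$.

If $a_j>0$, then (6) provides a time $s_j\in S_0\cap I_j$ with $P(s_j)\leqslant2/(\beta a_j)$. Lemma 3 therefore applies to the cap $\mathcal C\big(x(s_j),a_j/(64\kappa^2)\big)$. On this cap, $j-2\leqslant\beta\Phi<j+1$. Hence each point belongs to at most three of these caps. Comparing volumes gives $\sum_ja_j^{(d+1)/2}\leqslant C$, and Hölder's inequality gives

$$\nu(S_0)\leqslant C\beta^{\frac{d-1}{d+1}}. \tag{11}$$

*The set $S_1$.* Let $\delta=\Theta/(128\kappa^2\beta)$. Lemma 3 applies to $\mathcal C(x(t),\delta)$ for every $t\in S_1$. Fix $z$, and let

$$S_1(z)=\{t\in S_1:z\in\mathcal C(x(t),\delta)\}.$$

For $t\in S_1(z)$, (9) shows that $\|x(t)-\bar y(z)\|\leqslant3\sqrt\delta$ and

$$\frac1\beta\leqslant E(t)-\Phi(z)\leqslant\frac12\|\dot x(t)\|^2+\frac1\beta\leqslant\|\dot x(t)\|^2.$$

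So $S_1(z)$ is covered by the intervals

$$J_k=\{t\in I:2^k\leqslant\beta(E(t)-\Phi(z))<2^{k+1}\},\qquad0\leqslant k\leqslant\log_2\beta.$$

We have $D(J_k)\leqslant2^k/\beta$, while $\|\dot x\|^2\geqslant2^k/\beta$ on $S_1(z)\cap J_k$. By (7), $\nu(S_1(z)\cap J_k)\leqslant C\sqrt\delta$. Summing over $k$ and using Fubini's theorem, we obtain

$$c\,\delta^{\frac{d+1}2}\nu(S_1)\leqslant\int_{B(0,2)}\nu(S_1(z))\,dz\leqslant C\sqrt\delta\log\beta.$$

Therefore

$$\nu(S_1)\leqslant C\left(\frac\beta\Theta\right)^{d/2}\log\beta. \tag{12}$$

If $\Theta\geqslant B_d(\beta)$, the right sides of (11) and (12) are at most $CB_d(\beta)$. We conclude with (10). □

### 3.3 Proof of the three points of Theorem 1

We may assume that $E$ never vanishes. Fix $s\geqslant t_0$, and let $w=E(s)$ and $l=(w/\mu)^{1/\gamma}$. The curve $t\mapsto x(lt/\sqrt w)/l$ solves (1) for the function $F(l\,\cdot)/w$. This function satisfies (H), and (G) with $\mu=1$. The rescaled energy equals $1$ at the time

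$$\Pi(s)=s\,\mu^{1/\gamma}E(s)^{\frac12-\frac1\gamma}.$$

The measure $\nu$ is invariant under dilations of time. So if $\Pi(s)\geqslant T$, Proposition 1 gives

$$E\left(s\,e^{2C_0B_d(\beta)/b}\right)\leqslant\frac12E(s).$$

Set $r=b\log2/(2C_0B_d(\beta))$. By iteration,

$$E(t)\leqslant2E(s)(s/t)^r\quad\text{whenever }\Pi\geqslant T\text{ on }[s,t]. \tag{13}$$

If $\gamma\leqslant2$, then $\Pi$ increases to $+\infty$. If $\gamma=2$, then $\Pi(s)=s\sqrt\mu$. This proves points 1 and 2.

If $\gamma>2$, put $q=2\gamma/(\gamma-2)$. There is a constant $K$ such that $E(s)\leqslant Ks^{-q}$ whenever $\Pi(s)\leqslant T$ or $s=t_0$. Given $t$, let $s$ be the last such time in $[t_0,t]$. Either $s=t$ or (13) applies. In both cases $E(t)\leqslant2Ks^{-q}(s/t)^r$, which proves point 3. □

## 4 Optimality of the power $\frac d{d+2}$

We now prove Theorem 2. The trajectory runs along a meridian of a convex body with two sharp poles, for a long time and at an almost constant level of $F$. It then goes down to a lower level while crossing a pole, which restores its speed, and it continues on another meridian. Since there are many meridians, the body only has to shrink slowly.

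**Notations** From now on $\beta$ is large. The constants $c$, $C$, and those implied by $O$ and $\asymp$, are absolute. The symbol $o$ refers to $\beta\to\infty$, uniformly in all other variables. The constants $c_*$, $C_*$ may depend on $\beta$, $b$ and $d$. We set

$$\Lambda=2\log\beta,\qquad m_0=\Lambda^{14}\beta^{\frac2{d+2}},\qquad\varepsilon=\Lambda^{-4},\qquad a=\frac{\Lambda^2}{m_0},\qquad\sigma=\frac{\varepsilon m_0}\beta.$$

Since $d\geqslant2$, these parameters satisfy

$$\Lambda^{14}\leqslant m_0=o(\beta),\qquad a+\sigma=o(\varepsilon),\qquad\Lambda^4(a+\sigma)^2=o(a),\qquad\sigma\geqslant\frac1\beta. \tag{14}$$

Lemmas 4 to 7 are proved in the appendix.

### 4.1 Preliminary material

The first lemma produces $F$ from its values and gradients along the trajectory.

**Lemma 4.** *Let $K\geqslant2$ and $\eta>0$. Consider a family $(x_i,W_i,G_i)$ in $(\mathbb R^d\setminus\{0\})\times\mathbb R\times\mathbb R^d$, and set*

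$$\ell_i(y)=W_i^\beta\left(1+\langle G_i,y-x_i\rangle\right).$$

*Assume that for all $i$ and $j$:*

(a) $\|x_i\|^2/K\leqslant W_i\leqslant K\|x_i\|^2$ *and* $\|G_i\|\|x_i\|\leqslant K^\beta$;

(b) $\langle G_i,x_i\rangle\geqslant1+\|G_i\|\|x_i\|/K$;

(c) $\ell_j(x_j)-\ell_i(x_j)\geqslant\eta\min\left(\|x_j\|^{2\beta},\ \|x_j\|^{2-2\beta}\|\nabla\ell_i-\nabla\ell_j\|^2\right)$.

*Then there is a function $F$ with Lipschitz gradient such that $F^\beta$ is convex and*

$$\frac{\|y\|^2}{2K}\leqslant F(y)\leqslant K^4\|y\|^2,\qquad F(x_i)=W_i,\qquad\nabla F(x_i)=\frac{W_i}\beta G_i.$$

We next define the shape of the meridians. Fix a smooth, even, $\pi$-periodic function $q$ with values in $[0,1]$, equal to $1$ on $[-\frac\pi4,\frac\pi4]$ and to $0$ on $[\frac\pi3,\frac{2\pi}3]$. Let $\rho(\theta,\tau)$ be the periodic solution of

$$\partial_\tau\rho=\rho+\partial_\theta^2\rho,\qquad\rho(\theta,0)=\rho_0(\theta):=e^{-\Lambda q(\theta)}.$$

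Let $h(\cdot,\tau)$ be the unique $\pi$-periodic solution of $h+\partial_\theta^2h=\rho$. It is the support function of a planar convex body $\mathcal K_\tau$, symmetric with respect to both axes, with radius of curvature $\rho$. These bodies follow the classical inverse curvature flow. With $n=(\cos\theta,\sin\theta)$ and $n^\perp=(-\sin\theta,\cos\theta)$, the boundary of $\mathcal K_\tau$ is parametrized by

$$\Gamma(\theta,\tau)=(\Gamma_1,\Gamma_2)=h\,n+\partial_\theta h\,n^\perp.$$

**Lemma 5.** *The following properties hold for $0\leqslant\tau\leqslant20a$.*

1. *We have $|\partial_\theta^k\partial_\tau^i\rho|\leqslant C_{k,i}\Lambda^{k+2i}\rho$ and $\rho=(1+o(1))\rho_0$. If $\operatorname{dist}(s,\pi\mathbb Z)=O(1/\Lambda)$, then $\rho_0(\theta+s)\asymp\rho_0(\theta)$.*
2. *We have $h\asymp1$, $\ \partial_\tau h=\rho$, $\ \partial_\theta\Gamma=\rho\,n^\perp$ and $\partial_\tau\Gamma=\rho\,n+\partial_\theta\rho\,n^\perp$.*
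3. *If $\operatorname{dist}(\theta,\pi\mathbb Z)\leqslant\frac\pi4$, then $\Gamma=(\pm h_0,0)+O(\beta^{-2})$, where $h_0=h(0,0)$ and the sign is that of $\cos\theta$.*
4. *The function $\Delta(\theta,\tau)=h(\theta,\tau)-|\cos\theta|\,h(0,\tau)$ is nonnegative. It is at least $c\Lambda^{-2}\rho_0(\theta)$ if $\operatorname{dist}(\theta,\pi\mathbb Z)\geqslant\frac\pi7$.*
5. *Let $|\varphi|\leqslant\pi$, $0\leqslant z\leqslant1/\Lambda$ and $w(s)\asymp\rho_0(\theta+s)/\rho_0(\theta)$. If $J$ is the interval with endpoints $0$ and $\varphi$, then*
$$\int_Jw(s)\,(z-|\sin s|)\,ds\leqslant Cz^2-c\min(|\varphi|,1/\Lambda)^2.$$

The meridians lie in planes spanned by $e_1$ and unit vectors $\omega_0,\dots,\omega_{M-1}$. To choose these vectors, take a maximal $\varepsilon\beta^{-1/(d+2)}$-separated subset $\{y_i\}$ of the ball of radius $\varepsilon$ in $\operatorname{span}(e_3,\dots,e_d)$. Put $\omega_i=\sqrt{1-\|y_i\|^2}\,e_2+y_i$, with indices understood modulo $M$. Comparing volumes gives $M\geqslant\beta^{(d-2)/(d+2)}$; for $d=2$ we have $M=1$. Hence

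$$\|\omega_i-e_2\|\leqslant2\varepsilon,\qquad1-\langle\omega_i,\omega_j\rangle\geqslant\tfrac12\Lambda^4a\ \text{ if }\omega_i\neq\omega_j,\qquad M\sigma\geqslant\Lambda a. \tag{15}$$

### 4.2 Construction of the trajectory

The curve is parametrized by $\theta\in[-\pi,+\infty)$, and a prime denotes $d/d\theta$. We set

$$x(\theta)=A(\theta)\,\iota_\theta\Gamma(\theta,\tau(\theta)),\qquad\iota_\theta(y_1,y_2)=y_1e_1+y_2\,\omega(\theta).$$

The time $t$, the speed $v$ and the value $W$ along the curve are defined by

$$t'=\frac{\|x'\|}v,\qquad(t^bv)'=\alpha\,t^bv,\qquad W'=-\alpha v^2. \tag{16}$$

We write $m=\beta v^2/W$. At $\theta=-\pi$ we take $t=t_0$, $W=e^{-2\sigma}$, $m=m_0$, $A=1$, $\tau=12a$ and $\omega=\omega_0$.

It remains to specify the smooth functions $\alpha$, $\tau$, $\omega$ and $A$. The parameter range is divided into consecutive intervals $Z_0,B_0,Z_1,B_1,\dots$, and the construction proceeds in this order.

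- The *transition* $Z_j=[\theta_j-\pi,\theta_j+\pi]$ is centered at a point $\theta_j\in2\pi\mathbb Z$. It contains the *window* $[\theta_j-\frac\pi6,\theta_j+\frac\pi6]$.
- The *block* $B_j$ has length $L_j\in\{0,2\pi,4\pi,\dots\}$, to be chosen in Lemma 6.

Fix a smooth function $\chi\geqslant0$ of integral $1$, supported in $(-\frac\pi6,\frac\pi6)$. All cutoffs and smooth steps below have fixed profiles.

1. Define $p=a$ on $Z_j$. On $B_j$, with local variable $s\in[0,L_j]$, define
$$p=a\left[\chi_1+(1-\chi_1)\left(e^{-s}+e^{s-L_j}+1/L_j\right)\right].$$
Here the cutoff $\chi_1\in[0,1]$ equals $1$ near both ends and vanishes at distance at least $1$ from them. Then $|p'|+|p''|\leqslant Cp$ everywhere. On $B_j$ we have $a/L_j\leqslant p\leqslant2a$ and $\int_{B_j}p\leqslant5a$.
2. On $Z_j\cup B_j$, let
$$\alpha=p+\varepsilon\chi(\theta-\theta_j),\qquad\tau'=-p+k_j\chi(\theta-\theta_j),$$
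where $k_j$ is chosen so that $\tau(\theta_j+\pi)=12a$. Thus $0\leqslant k_j\leqslant12a$ and $0\leqslant\tau\leqslant20a$.
3. In the $j$-th window, $\omega$ moves by a smooth step from $\omega_j$ to $\omega_{j+1}$ along the shorter arc of great circle. It is constant between windows.
4. On $Z_j$, the function $\log A$ decreases to the value $\frac12\log W(\theta_j-\pi)$ in two equal smooth steps. They take place in $[\theta_j-\frac\pi2,\theta_j-\frac\pi3]$ and $[\theta_j+\frac\pi3,\theta_j+\frac\pi2]$. Elsewhere $A'=0$.

From (16) we get

$$\frac{m'}m=\left(2+\frac m\beta\right)\alpha-2b\,\frac{t'}t. \tag{17}$$

**Lemma 6.** *If $t_0$ is large enough, the lengths $L_j$ can be chosen so that the construction is defined for all $\theta\geqslant-\pi$ and*

$$\frac{m_0}{10}\leqslant m\leqslant2m_0,\qquad W=(1+o(1))A^2,\qquad|m'|\leqslant Cm.$$

*Moreover, $|m'|\leqslant C_*p$ on the blocks, and each step of $\log A$ has size between $\sigma/40$ and $\sigma$.*

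Let $U=x'/\|x'\|$ and define

$$G=-\frac m{\|x'\|}(U'+\alpha U),\qquad\psi=\beta\log W.$$

As a function of $t$, the curve satisfies $\dot x=vU$. Hence (16) gives

$$\ddot x+\frac bt\dot x=-\frac W\beta G,\qquad\psi'=-m\alpha=\langle G,x'\rangle. \tag{18}$$

Write $N=\iota_\theta n(\theta)$ and $N^\perp=\iota_\theta n^\perp(\theta)$. Let $\zeta$ be equal to $p$ on the blocks, to $\varepsilon$ on the windows, and to $a+\sigma$ elsewhere.

**Lemma 7.** *We have*

$$x'=A\rho\left(N^\perp+O(\Lambda\zeta)\right),\qquad G=\frac m{A\rho}(N+\xi),$$

*with $\|\xi\|\leqslant C\Lambda^2\zeta$ and $\|\xi'\|\leqslant C\Lambda^3\zeta$. Outside the windows, $G\in\operatorname{span}(e_1,\omega)$. On the blocks,*

$$G=\frac mA\,\iota_\theta\mathcal G(\theta,\tau,p,p'),$$

*where $\mathcal G$ is $C_*$-Lipschitz, $2\pi$-periodic in $\theta$, and the same for all blocks.*

### 4.3 The interpolation inequalities

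**Proposition 2.** *The family $(x(\theta),W(\theta),G(\theta))_{\theta\geqslant-\pi}$ satisfies the hypotheses of Lemma 4, with an absolute constant $K$ and some $\eta>0$.*

*Proof.* We have $\|x\|\asymp A$, $W\asymp A^2$ and

$$\langle G,x\rangle\asymp\|G\|\|x\|\asymp m/\rho\in[cm_0,C\beta^3].$$

This gives (a) and (b).

For (c), take $i=\theta$ and $j=\hat\theta$. Quantities evaluated at $\hat\theta$ carry a hat, and the others are evaluated at $\theta$. Put

$$Q=\langle G,\hat x-x\rangle,\qquad\Psi=\hat\psi-\psi.$$

Then

$$\ell_j(x_j)-\ell_i(x_j)=W^\beta\left(e^\Psi-1-Q\right). \tag{19}$$

Thus (c) holds whenever $1+Q\leqslant\frac12e^\Psi$, and in particular whenever $Q\leqslant-1$. We distinguish four cases.

**Case 1: $\varphi=\hat\theta-\theta$ satisfies $|\varphi|\leqslant\pi$.**

Suppose first that $|\varphi|\leqslant c_0/\Lambda$. By Lemmas 5 to 7,

$$G'=\frac m{A\rho}\left(N^\perp+\lambda(N+\xi)+O(1/\Lambda)\right),$$

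with a scalar $\lambda=O(\Lambda)$. For $s_1,s_2$ between $\theta$ and $\hat\theta$, it follows that

$$\langle G'(s_1),x'(s_2)\rangle=m(s_1)\frac{(A\rho)(s_2)}{(A\rho)(s_1)}\big(1+O(c_0)+o(1)\big)\geqslant cm_0,$$

if $c_0$ is a small enough absolute constant. By (18),

$$e^\Psi-1-Q\geqslant\Psi-Q=\int_\theta^{\hat\theta}\!\!\int_\theta^{s_2}\langle G'(s_1),x'(s_2)\rangle\,ds_1\,ds_2\geqslant cm_0\varphi^2.$$

Since $\nabla\ell_i=W^\beta G$, we also have $\|\nabla\ell_i-\nabla\ell_j\|\leqslant C_*A^{2\beta-1}|\varphi|$. So (c) follows from (19).

Suppose now that $c_0/\Lambda\leqslant|\varphi|\leqslant\pi$. For $|s|\leqslant\pi$, Lemma 7 and (15) give

$$\langle N+\xi,x'(\theta+s)\rangle=(A\rho)(\theta+s)\left(-\sin s+O(\Lambda^{-2})\right).$$

By point 5 of Lemma 5, $Q\leqslant m(C\Lambda^{-4}-c\Lambda^{-2})\leqslant-1$.

**Case 2: $|\hat\theta-\theta|>\pi$, and $\theta,\hat\theta$ lie in the same block.**

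Let $\delta=\hat\tau-\tau$, and let $\varphi\in[-\pi,\pi]$ be congruent to $\hat\theta-\theta$ modulo $2\pi$. Since $|p'|\leqslant Cp$, we have $cp(\theta)\leqslant|\delta|\leqslant5a$. In particular, $\|\xi\|\leqslant C\Lambda^2|\delta|$.

Write $\Gamma(\theta+\varphi,\hat\tau)-\Gamma(\theta,\tau)$ as an increment in $\tau$ followed by an increment in $\theta$. Points 1, 2 and 5 of Lemma 5 give

$$Q\leqslant m\delta+Cm_0\Lambda^4\delta^2-cm_0\min(|\varphi|,1/\Lambda)^2. \tag{20}$$

On the block, we can use $\tau$ as the variable. Since $\alpha=p=-\tau'$ there, (17) and (18) give $d\psi/d\tau=m$ and $dm/d\tau\geqslant-3m$. Hence $Y=e^{\psi-\psi(\theta)}$ satisfies $d^2Y/d\tau^2\geqslant cm_0^2Y$. Also, $Y\geqslant c$ within distance $1/m_0$ of $\tau(\theta)$. Taylor's formula yields

$$e^\Psi-1-m\delta\geqslant cm_0^2|\delta|\min(|\delta|,1/m_0)\geqslant c\Lambda^{-2}m_0^2\delta^2.$$

Because $m_0\geqslant\Lambda^{14}$, this absorbs the error term in (20). Therefore

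$$e^\Psi-1-Q\geqslant c_*(\delta^2+\varphi^2).$$

On the block, the derivatives of $\psi$, $m$, $p$ and $p'$ are bounded by $C_*p$. Their increments are thus bounded by $C_*|\delta|$. By Lemma 7,

$$\|\nabla\ell_i-\nabla\ell_j\|\leqslant C_*A^{2\beta-1}(|\delta|+|\varphi|),$$

and (c) follows.

In the two remaining cases, the interval $J$ with endpoints $\theta$ and $\hat\theta$ is longer than $\pi$ and meets a transition. Consequently,

$$\int_Jp\geqslant ca. \tag{21}$$

**Case 3: $J$ meets a transition and $\hat\theta<\theta-\pi$.**

By (18) and (21), $\Psi\geqslant cm_0a=c\Lambda^2$. Since $W\asymp A^2$,

$$1+Q\leqslant C\beta^3\hat A/A\leqslant C\beta^3e^{\Psi/(2\beta)}\leqslant\tfrac12e^\Psi.$$

**Case 4: $J$ meets a transition and $\hat\theta>\theta+\pi$.**

We prove that $Q\leqslant-1$. Let $u=G/\|G\|$. Call a parameter *polar* if its distance to $\pi\mathbb Z$ is at most $\frac\pi6$. All parameters in the windows are polar.

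We always have $\hat A\leqslant A$. If $J$ meets a window, it contains a whole step of $\log A$, so that

$$\hat A\leqslant(1-c\sigma)A. \tag{22}$$

Suppose first that $J$ meets a window and that $\theta$ is polar. The angle between $u$ and the axis $\mathbb Re_1$ is less than $\frac\pi4$. The same is true of the projection of $u$ on $\operatorname{span}(e_1,\hat\omega)$. Point 3 of Lemma 5 gives

$$\langle u,\hat x\rangle\leqslant\hat A\left(h_0|u_1|+C\beta^{-2}\right),\qquad\langle u,x\rangle\geqslant A\left(h_0|u_1|-C\beta^{-2}\right).$$

Here $\|G\|\asymp m_0\beta^2/A$. By (14) and (22), $Q\leqslant-cm_0\beta^2\sigma\leqslant-1$.

In all other situations, $\theta$ lies outside the windows. Then $u=\iota_\theta n(\vartheta)$ with $|\vartheta-\theta|\leqslant C\|\xi\|$, and $\|\xi\|^2=o(a)$ by (14). Writing $\rho_0$ for $\rho_0(\theta)$, we obtain

$$\langle u,x\rangle\geqslant A\left(h(\vartheta,\tau)-o(a)\rho_0\right).$$

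It is enough to show that

$$\langle u,\hat x\rangle\leqslant A\left(h(\vartheta,\tau)-ca\rho_0\right), \tag{23}$$

since this implies $Q\leqslant-cm_0a\leqslant-1$.

Let $s=\langle\omega,\hat\omega\rangle\in[0,1]$. Then $\langle u,\hat x\rangle=\hat A\,\langle s\,n(\vartheta)+(1-s)(\cos\vartheta,0),\hat\Gamma\rangle$. By the definition of the support function,

$$\langle u,\hat x\rangle\leqslant\hat A\left(h(\vartheta,\hat\tau)-(1-s)\Delta(\vartheta,\hat\tau)\right), \tag{24}$$

and the right side is nonnegative.

If $J$ meets no window, then $\hat\tau\leqslant\tau-ca$ by (21). Since $\partial_\tau h=\rho$, (23) follows from (24).

Finally, suppose that $J$ meets a window and that $\theta$ is not polar. Write $\bar h=h(\vartheta,\hat\tau)$ and $\bar\Delta=\Delta(\vartheta,\hat\tau)$. By Lemma 5,

$$\bar h\leqslant h(\vartheta,\tau)+Ca\rho_0,\qquad\bar\Delta\geqslant c\Lambda^{-2}\rho_0.$$

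So (23) will follow from $\langle u,\hat x\rangle/A\leqslant\bar h-c\Lambda a\rho_0$. This inequality holds in each of the three possible situations.

- *The parameter $\hat\theta$ is polar.* Then $\langle u,\hat x\rangle\leqslant\hat A(\bar h-\bar\Delta+C\beta^{-2})$. By (22), $\langle u,\hat x\rangle/A$ is bounded both by $\bar h-\bar\Delta+C\beta^{-2}$ and by $\bar h-c\sigma+C\beta^{-2}$. The mean of these bounds is at most $\bar h-\bar\Delta/2$.
- *It is not polar, and $\hat\omega\neq\omega$.* Then $1-s\geqslant\frac12\Lambda^4a$ by (15), and we apply (24).
- *It is not polar, and $\hat\omega=\omega$.* Then $J$ contains at least $M$ windows, hence at least $\max(1,2M-2)\geqslant M$ whole steps of $\log A$. By (15), $\hat A\leqslant(1-c\Lambda a)A$, and we apply (24). □

### 4.4 Proof of Theorem 2

By Proposition 2 and Lemma 4, there is a function $F$ with Lipschitz gradient which satisfies (H), and (G) with $\gamma=2$ and $\kappa_0=\sqrt{2K^5}$. Along the curve, $F=W$ and $\nabla F=WG/\beta$. By (18), the curve solves (1).

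Since $W$ decreases and $m\leqslant2m_0$, we have $v\leqslant\sqrt2\,v(-\pi)$. The second equation of (16) then gives

$$\int_{-\pi}^\theta\alpha\leqslant b\log\frac t{t_0}+1.$$

Each window adds at least $\varepsilon$ to the left side, so the solution is defined for all $t\geqslant t_0$. Finally,

$$\log\frac{W(-\pi)}{W(\theta)}=\frac1\beta\int_{-\pi}^\theta m\alpha\leqslant\frac{2m_0}\beta\left(b\log\frac t{t_0}+1\right).$$

Since $2bm_0/\beta=r'$, this proves the theorem. □

## A Proofs of lemmas

### A.1 Lemmas used in Section 4.1

**Proof of Lemma 4** Here the constants $c_*$, $C_*$ may also depend on $K$ and $\eta$. Put

$$\phi_-(y)=\left(\frac{\|y\|^2}{2K}\right)^\beta,\qquad\phi_+(y)=\left(K^4\|y\|^2\right)^\beta.$$

By (b), $\ell_i(y)\leqslant W_i^\beta\|G_i\|(\|y\|-\|x_i\|/K)$. Hence $\ell_i(y)\leqslant0$ when $\|y\|\leqslant\|x_i\|/K$. Using (a) for the other values of $y$, we get $\ell_i\leqslant\phi_+$ everywhere.

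For a large constant $R$, define

$$V_j(y)=\ell_j(y)+R\left(\|x_j\|^{2\beta-2}\|y-x_j\|^2+\|y-x_j\|^{2\beta}\right).$$

After rescaling to $\|x_j\|=1$, the functions $\ell_j$ have bounded coefficients and satisfy $\ell_j(x_j)-\phi_-(x_j)\geqslant K^{-\beta}/2$. We can therefore choose $R$, independently of $j$, such that

$$V_j\geqslant\phi_-,\qquad V_j(y)\geqslant c_*(\|x_j\|+\|y\|)^{2\beta},\qquad V_j(y)\geqslant\phi_+(y)\ \text{ if }\|y\|\geqslant2\|x_j\|. \tag{25}$$

We claim that $V_j\geqslant\ell_i$ for all $i,j$, if $R$ is large enough. When $\|x_i\|\geqslant2K\|x_j\|$, this follows from (25) and the two bounds on $\ell_i$. Otherwise $\|\nabla\ell_i-\nabla\ell_j\|\leqslant C_*\|x_j\|^{2\beta-1}$, so (c) gives

$$\ell_j(x_j)-\ell_i(x_j)\geqslant c_*\|x_j\|^{2-2\beta}\|\nabla\ell_i-\nabla\ell_j\|^2,$$

with $c_*$ independent of $R$. The claim then follows from Young's inequality.

Let $g$ be the convex envelope of $\min(\phi_+,\inf_jV_j)$. Then $\phi_-\leqslant g\leqslant\phi_+$ and $\ell_j\leqslant g\leqslant V_j$. So $g$ has the same value and gradient as $\ell_j$ at $x_j$.

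By (25), each function $V$ among $\phi_+$ and the $V_j$ satisfies

$$V(y+z)+V(y-z)-2V(y)\leqslant C_*\left(V(y)^{1-1/\beta}+\|z\|^{2\beta-2}\right)\|z\|^2.$$

The same inequality holds for $g$. To see this, take a convex combination $y=\sum\lambda_ky_k$ that almost realizes $g(y)$, translate all the $y_k$ by $\pm z$, and use the concavity of $s\mapsto s^{1-1/\beta}$.

Since $g$ is convex, it follows that $g\in C^{1,1}_{\rm loc}$, with

$$\|\nabla^2g(y)\|\leqslant C_*\|y\|^{2\beta-2}\ \text{ a.e.},\qquad\|\nabla g(y)\|\leqslant C_*\|y\|^{2\beta-1}.$$

Set $F=g^{1/\beta}$. Because $g\geqslant\phi_-$, the Hessian of $F$ is essentially bounded outside the origin, and $\|\nabla F(y)\|\leqslant C_*\|y\|$. Hence $\nabla F$ is Lipschitz on $\mathbb R^d$. The other properties follow from those of $g$. □

**Proof of Lemma 5**

1. We have $|\rho_0^{(k)}|\leqslant C_k\Lambda^k\rho_0$. The function $\rho$ is the convolution of $\rho_0$ with a positive kernel, so it satisfies the same inequalities. The equation then bounds the derivatives in $\tau$. The other assertions follow from $\Lambda^2a=o(1)$ and from periodicity.

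2. The functions $\partial_\tau h$ and $\rho$ are both $\pi$-periodic solutions of $f+\partial_\theta^2f=\partial_\tau\rho$, so they are equal. The formulas for $\Gamma$ follow by differentiation. The half-axes of $\mathcal K_\tau$ are $\int_0^{\pi/2}\rho\sin\theta\,d\theta$ and $\int_0^{\pi/2}\rho\cos\theta\,d\theta$. Both are of order $1$, since $\rho\leqslant2$ everywhere and $\rho\geqslant\frac12$ on $[\frac\pi3,\frac\pi2]$. Thus $h\asymp1$.

3. For $|\theta|\leqslant\frac\pi4$ we have $\rho\asymp\beta^{-2}$. Integrate $\partial_\theta\Gamma$ from $\Gamma(0,\tau)=(h(0,\tau),0)$, and use $\partial_\tau h=\rho$. The other pole is symmetric.

4. By symmetry, we may assume $0\leqslant\theta\leqslant\frac\pi2$. Then $\Delta(\theta,\tau)=\int_0^\theta\rho(s,\tau)\sin(\theta-s)\,ds\geqslant0$. If $\theta\geqslant\frac\pi7$, restrict the integral to $[\theta-1/\Lambda,\theta]$.

5. We have $z-|\sin s|\leqslant z\,\mathbf 1_{\{|\sin s|\leqslant2z\}}-\frac12|\sin s|$. By point 1, $w\asymp1$ both where $|\sin s|\leqslant2z$ and where $|s|\leqslant1/\Lambda$. The estimate follows by integration. □

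### A.2 Lemmas used in Section 4.2

**Proof of Lemma 6** We show by induction that, at the beginning of $Z_j$,

$$\frac{m_0}{10}\leqslant m\leqslant m_0,\qquad\frac\sigma{20}\leqslant\log\frac A{\sqrt W}\leqslant2\sigma. \tag{26}$$

This holds for $j=0$. Assume that it holds for $j$. Then the two steps of $\log A$ in $Z_j$ have the required size. Formula (27) below shows that $\|x'\|=(1+o(1))A\rho_0$ on $Z_j\cup B_j$, whatever the value of $L_j$.

As long as $m\asymp m_0$ and $W\asymp A^2$, we have

$$b\,\frac{t'}t\leqslant\frac{Cb\sqrt\beta}{t_0}\leqslant a,$$

provided $t_0$ is large. By (17) and a continuity argument, $m$ is nondecreasing on $Z_j$ and is multiplied there by at most $e^{4\varepsilon}$.

If $m\leqslant m_0$ at the end of $Z_j$, take $L_j=0$. Otherwise, let $\bar t$ and $\bar v$ be the time and the speed at that point. On $B_j$ we have $v=\bar v\,(\bar t/t)^be^{O(a)}$. When $\lambda=b\log(t/\bar t)$ reaches a given value, the length travelled in the block is therefore

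$$(1+o(1))\,\bar t\,\bar v\,\mathcal I(\lambda),\qquad\text{where }\ \mathcal I(\lambda)=\frac1b\int_0^\lambda e^{s/b}e^{-s}\,ds.$$

Since $e^{s/b}$ increases with $s$,

$$\frac{\mathcal I(1)}{\mathcal I(1/4)}\geqslant\frac{1-e^{-1}}{1-e^{-1/4}}>\frac52.$$

The total length of the curve on $B_j$ is $(1+o(1))A\bar\rho L_j$, where $\bar\rho\asymp1$ is the mean of $\rho_0$. Since $\bar t\bar v/A\geqslant ct_0/\sqrt\beta$, for large $t_0$ we can choose a multiple $L_j$ of $2\pi$ such that

$$\frac32\leqslant\frac{A\bar\rho L_j}{\bar t\,\bar v\,\mathcal I(1/4)}\leqslant2.$$

The block is then completed with $\frac14\leqslant\lambda\leqslant1$. By (17), $m$ is multiplied on $B_j$ by $e^{-2\lambda+O(a)}$. It stays in $[m_0/10,2m_0]$ and ends in $[m_0/10,m_0]$.

For either choice of $L_j$, the decrease of $\log W$ on $Z_j\cup B_j$ equals $\frac1\beta\int m\alpha$ and lies in $[\sigma/10,3\sigma]$. This proves (26) for $j+1$, and shows that $W=(1+o(1))A^2$.

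The bound $|m'|\leqslant Cm$ follows from (17). On $B_j$ we also have

$$\frac{t'}t\leqslant\frac{CA}{\bar t\,\bar v}\leqslant\frac{C_*}{L_j}\leqslant C_*p,$$

so that $|m'|\leqslant C_*p$ there. □

**Proof of Lemma 7** By point 2 of Lemma 5,

$$x'=A\rho V,\qquad V=N^\perp+\tau'\left(N+\frac{\partial_\theta\rho}\rho N^\perp\right)+\frac{A'}A\,\frac{\iota_\theta\Gamma}\rho+\frac{\Gamma_2}\rho\,\omega'. \tag{27}$$

The functions $\alpha$ and $\alpha'$, and the first three derivatives of $\tau$, $\log A$ and $\omega$, are $O(\zeta)$. Where $A'\neq0$, we have $\rho\asymp1$. Where $\omega'\neq0$, we have $|\Gamma_2|\leqslant C\rho$ by point 3 of Lemma 5. By points 1 and 2 of that lemma, each differentiation of the coefficients in (27) costs at most a factor $C\Lambda$. Hence

$$(V-N^\perp)^{(k)}=O(\Lambda^{k+1}\zeta),\qquad k=0,1,2.$$

The same bounds hold with $U=V/\|V\|$ in place of $V$. Now

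$$(N^\perp)'=-N+\cos\theta\;\omega',\qquad\xi=-\frac{U'+\alpha U}{\|V\|}-N,$$

which gives the estimates on $\xi$ and $\xi'$.

Outside the windows $\omega$ is constant, so all these vectors lie in $\operatorname{span}(e_1,\omega)$. On a block, $A$ is also constant and $\alpha=-\tau'=p$. The formulas above then express $AG/m$ as the image under $\iota_\theta$ of a fixed smooth function of $(\theta,\tau,p,p')$. This function is periodic in $\theta$, and its other arguments lie in a fixed compact box on which $V\neq0$. It is therefore Lipschitz. □

## References

[1] V. Apidopoulos, J.-F. Aujol, and Ch. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\leqslant3$. *SIAM Journal on Optimization*, 28, 2018.

[2] H. Attouch, Z. Chbani, J. Peypouquet, and P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Mathematical Programming*, 168, 2018.

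[3] H. Attouch, Z. Chbani, and H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\leqslant3$. *ESAIM: Control, Optimisation and Calculus of Variations*, 25, 2019.

[4] J.-F. Aujol and Ch. Dossal. Optimal rate of convergence of an ODE associated to the Fast Gradient Descent schemes for $b>0$. Preprint, June 2017.

[5] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM Journal on Optimization*, 29, 2019.

[6] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018.

[7] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2, 2009.

[8] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

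[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[10] O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In *Conference on Learning Theory*, 2020.

[11] C. S. Morawetz. Time decay for the nonlinear Klein–Gordon equation. *Proceedings of the Royal Society of London A*, 306, 1968.

[12] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

[13] S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

[14] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17, 2016.

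[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.
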